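# UNIFORM CONVERGENCE OF RANDOM FUNCTIONS OF $k$-WISE INDEPENDENT VARIABLES

Claude

*Autonomous unpublished manuscript*

**0. Introduction and Summary.** Rubin [12] proved that the averages of a dominated function $f(t,x)$ over an independent sample converge uniformly in $t$ with probability one, under an equicontinuity condition on a compact parameter space. The exact condition for independent samples was found by Talagrand [13]. For a single value of $t$, however, pairwise independence is enough [6]. We ask what uniform convergence requires when only every $k$ of the observations are independent, where $k\ge2$ is fixed.

For a dominated $f$ and a given distribution, we give a condition $(C_k)$ which yields uniform convergence in outer mean for every $k$-wise independent sample, and with probability one for every stationary one. If the sample space is standard Borel and $f$ is separable, the condition is also necessary, and when it fails we find the largest limiting error of a stationary sample exactly. The conditions become strictly weaker as $k$ increases, and all lie strictly between finite bracketing and Talagrand's condition. We apply the results to the simultaneous estimation of infinitely many means.

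**1. Statement and proof of the theorem.** Let $P$ be a distribution on an arbitrary measurable space $X$, and let $T$ be a nonempty set. Let $f_t(x)=f(t,x)$ be complex-valued and measurable in $x$, with $|f(t,x)|\le g(x)$ for a finite integrable $g$. We write $\mu h$ for $\int h\,d\mu$ and $\mu^m$ for the product measure. For a distribution $\mu$ with $\mu g<\infty$, put
$$d(\mu)=\sup_{t\in T}|\mu f_t-Pf_t|.$$
Call $f$ *separable* if there is a countable $T_0\subset T$ such that every $f_t$ is the pointwise limit of a sequence of functions $f_s$, $s\in T_0$.

Fix an integer $k\ge2$. A *$k$-wise independent sample* is a sequence $X_1,X_2,\cdots$, any $k$ terms of which are independent with distribution $P$. Let $P_n$ be the empirical distribution of the first $n$ terms, and let $d_n=d(P_n)$. Stationarity is meant in the strict sense, and $\mathcal E^*$ denotes outer expectation.

A *$k$-cell* in $X^m$ is a finite intersection of measurable sets, each depending on at most $k$ coordinates. In particular, every *box*, or product of measurable sets, is a $k$-cell. Our condition is the following.

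$(C_k)$ *Let $\varphi$ be $\operatorname{Re}f$ or $\operatorname{Im}f$, let $P(A)>0$, and let $\alpha<\beta$. Then for some $m$ there is a $k$-cell $B\subset A^{2m}$, with $P^{2m}(B)>0$, such that no $(x_1,\cdots,x_m,y_1,\cdots,y_m)\in B$ and $t\in T$ satisfy*
$$\varphi(t,x_i)<\alpha,\qquad \varphi(t,y_i)>\beta,\qquad i=1,\cdots,m.\tag{1}$$

To measure its failure, let $H$ be the set of functions $\operatorname{Re}[\theta(f_t-Pf_t)]$ with $t\in T$ and $|\theta|=1$. These are dominated by $G=g+Pg$, and $d(\mu)=\sup_{h\in H}\mu h$. For a real integrable $u$, let
$$D_m(u)=\{x\in X^m:\ \text{for some } h\in H,\ h(x_i)>u(x_i)\text{ for all } i\le m\}.$$
Call a subset of $X^m$ *$k$-dense* if it meets every $k$-cell of positive $P^m$-measure, and define
$$\Delta_k=\sup\{Pu:\ D_m(u)\text{ is } k\text{-dense for every } m\}.\tag{2}$$

**THEOREM 1.** *Let $f$ be dominated as above, and let $k\ge2$.*

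(a) *$\Delta_k=0$ if and only if $(C_k)$ holds.*

(b) *$\mathcal E^*(d_n-\Delta_k)^+\to0$ uniformly over all $k$-wise independent samples. If the sample is also stationary, or is $(k+1)$-wise independent, then $\limsup d_n\le\Delta_k$ with probability one.*

(c) *If $X$ is standard Borel and $f$ is separable, there is a stationary ergodic $k$-wise independent sample for which $d_n\to\Delta_k$ with probability one.*

*In particular, $(C_k)$ implies that for every stationary $k$-wise independent sample, with probability one,*
$$\frac1n\sum_{i=1}^n f(t,X_i)\to\int f(t,x)\,dP(x)\quad\text{uniformly in } t,$$
*and under the hypotheses of* (c) *the converse is true.*

The closest earlier result is Talagrand's criterion [13] for independent samples. It is what $(C_k)$ becomes when $B$ may be any measurable set, and our condition is modelled on it. The usual sufficient condition for pairwise independent samples is finite bracketing, from the Blum–DeHardt argument [3] and Etemadi's theorem [6]. We show in Section 2 that even $(C_2)$ is strictly weaker. Adams and Nobel [1] and van Handel [8] treat ergodic samples, for classes which turn out to have finite bracketing numbers. Nobel and Dembo [9] assume absolute regularity, which $k$-wise independence does not imply.

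The proof rests on four lemmas and one remark.

(R) If $\psi_1,\cdots,\psi_r$ are real measurable functions of at most $k$ coordinates each, and $O\subset\mathbb R^r$ is open, then $\{(\psi_1,\cdots,\psi_r)\in O\}$ is a countable union of $k$-cells. So is its intersection with a $k$-cell. Such a set, if of positive measure, therefore contains a $k$-cell of positive measure.

**LEMMA 1.** *Let $\psi$ be bounded and measurable on $X^j$, $j\le k$, and let $v$ be integrable on $X$. Then $P_n^j\psi\to P^j\psi$ and $P_nv\to Pv$ in mean, uniformly over $k$-wise independent samples. For a $(k+1)$-wise independent sample, both limits hold with probability one.*

Mean convergence of $P_nv$ follows from truncation and Chebyshev's inequality. Taking products gives the assertion for $\psi$ the indicator of a box. A general $\psi$ can be approximated in $L^1(P^j)$ by a linear combination $\psi_0$ of such indicators. Separating the terms with repeated indices, we have
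$$\mathcal E\,P_n^j|\psi-\psi_0|\le P^j|\psi-\psi_0|+k^2n^{-1}\sup|\psi-\psi_0|,$$
which proves the first statement.

Now assume $(k+1)$-wise independence, and let $\psi'$ be the integral of $\psi$ in its last variable. For fixed $i_1,\cdots,i_{j-1}$, the variables
$$\psi(X_{i_1},\cdots,X_{i_{j-1}},X_i)-\psi'(X_{i_1},\cdots,X_{i_{j-1}}),\qquad i\notin\{i_1,\cdots,i_{j-1}\},$$
are bounded and orthogonal. By Minkowski's inequality, $\|P_n^j\psi-P_n^{j-1}\psi'\|_2=O(n^{-1/2})$. Induction gives $\|P_n^j\psi-P^j\psi\|_2=O(n^{-1/2})$, and hence almost sure convergence along the squares. Between consecutive squares $P_n^j\psi$ varies by $O(n^{-1/2})$. For $v$ we use Etemadi's theorem [6], that the strong law holds for pairwise independent, identically distributed, integrable variables. ∎

By a *neighborhood* of $P$ we mean a set of distributions
$$N=\{\mu:\ |\mu g-Pg|<\delta,\ \ |\mu^k(E_j)-P^k(E_j)|<\delta\text{ for } j=1,\cdots,r\},$$
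where $\delta>0$ and the $E_j\subset X^k$ are measurable.¹ Put
$$\Gamma=\inf_N\ \sup_{\mu\in N}d(\mu),$$
a finite non-negative number. We shall show that $\Gamma=\Delta_k$.

The pairs $\lambda=(N,\eta)$, $\eta>0$, are directed by letting $N$ and $\eta$ decrease. For each choose $\mu_\lambda\in N$ and $h_\lambda\in H$, with parameter $t_\lambda$, such that $\mu_\lambda h_\lambda>\Gamma-\eta$. All limits in $\lambda$ will be taken along one ultrafilter containing the tails of this directed set. Then $\lim\mu_\lambda h_\lambda\ge\Gamma$. Moreover, for $j\le k$, bounded measurable $\psi$, and $M>0$,
$$\lim\mu_\lambda^j\psi=P^j\psi,\qquad \lim\mu_\lambda(G1_{\{G>M\}})=P(G1_{\{G>M\}}).\tag{3}$$
The first relation follows by uniform approximation with simple functions, and the second by subtracting $G1_{\{G\le M\}}$ from $G$. In particular, $\lim\mu_\lambda v=Pv$ for every measurable $v$ with $|v|\le G$.

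Let $\rho_\lambda$ be either the family $\mu_\lambda$ or the constant family $P$. Let $v_\lambda$ be real measurable functions with $|v_\lambda|\le G$, and fix $\epsilon>0$. For $c\in\epsilon\mathbb Z$, the set function
$$A\mapsto\lim\rho_\lambda(A\cap\{v_\lambda>c\})$$
is additive and at most $P(A)$. It is therefore a measure with a density $w_c$, $0\le w_c\le1$. We may take $w_c=0$ where $c\ge G$, and $w_c=1$ where $c<-G$. Call
$$u(x)=\max\{c\in\epsilon\mathbb Z:\ w_c(x)>0\}$$
the *level function* of $(\rho_\lambda,v_\lambda)$. It satisfies $|u|\le G+\epsilon$.

**LEMMA 2.** (i) *$\lim\rho_\lambda v_\lambda\le Pu+\epsilon$.*

(ii) *Let $u_i$ be the level function of such a pair $(\rho_{\lambda i},v_{\lambda i})$, $i=1,\cdots,m$. For every $k$-cell $B\subset X^m$ of positive measure there are $\lambda$ and $x\in B$ with $v_{\lambda i}(x_i)>u_i(x_i)$ for all $i$.*

On $\{G\le M\}$ the function $u$ takes finitely many values, and $w_{c+\epsilon}=0$ on $\{u=c\}$. Hence $\lim\rho_\lambda(G\le M,\ v_\lambda>u+\epsilon)=0$, and by (3),
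$$\lim\rho_\lambda v_\lambda\le\int_{G\le M}(u+\epsilon)\,dP+\int_{G>M}G\,dP.$$
Letting $M\to\infty$ gives (i).

For (ii), we may pass to a smaller $k$-cell of positive measure and suppose that $u_i(x_i)$ has a constant value $c_i$ on $B$. Let $W_i$ be the density $w_{c_i}$ of the $i$th pair, and put
$$\sigma_\lambda=\prod_i\rho_{\lambda i},\qquad S_\lambda=\prod_i\{v_{\lambda i}>c_i\}.$$
We claim that
$$\lim\sigma_\lambda(B\cap S_\lambda)=\int_B\prod_iW_i(x_i)\,dP^m.\tag{4}$$
With a box in place of $B$, this follows from the definition of the $W_i$. By additivity it holds for finite unions of boxes.

Write $B=\bigcap_{j\le r}B_j$, where each $B_j$ depends on at most $k$ coordinates. Given $\eta>0$, choose finite unions of boxes $B_j'$, depending on the same coordinates as $B_j$, with $\sum_jP^m(B_j\triangle B_j')<\eta$. By Fubini's theorem and (3),
$$\lim\sigma_\lambda(B_j\triangle B_j')=P^m(B_j\triangle B_j').$$
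Thus replacing $B$ by $\bigcap B_j'$ changes each side of (4) by less than $\eta$, and (4) follows. Its right side is positive, so some $B\cap S_\lambda$ is nonempty. ∎

**LEMMA 3.** *$\Gamma=\Delta_k$.*

Let $u$ be the level function of $(\mu_\lambda,h_\lambda)$. By Lemma 2, every $D_m(u)$ is $k$-dense and $\Gamma\le Pu+\epsilon$. Hence $\Gamma\le\Delta_k$.

Conversely, let $u$ be as in (2), let $N$ be a neighborhood, and let $\epsilon>0$. Write $e_x$ for the empirical distribution of $x\in X^m$. By Lemma 1, the set
$$\{x\in X^m:\ e_x\in N,\ e_xu>Pu-\epsilon\}$$
has positive $P^m$-measure for large $m$. By (R) it meets $D_m(u)$, and at a common point $d(e_x)\ge e_xu>Pu-\epsilon$. Hence $\Gamma\ge Pu$. ∎

We can now prove (a). Suppose $\Gamma>0$. For one of the four functions $\varphi=\pm\operatorname{Re}f,\ \pm\operatorname{Im}f$, the functions $v_\lambda=\varphi(t_\lambda,\cdot)$ satisfy $\lim(\mu_\lambda v_\lambda-Pv_\lambda)\ge\Gamma/2$. Take $\epsilon<\Gamma/4$, and let $u$ and $u'$ be the level functions of $(\mu_\lambda,v_\lambda)$ and $(P,-v_\lambda)$. By Lemma 2(i), $P(u+u')>0$. So there are $\alpha<\beta$ for which
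$$A=\{u'=-\alpha,\ u=\beta\}$$
has positive measure. Apply Lemma 2(ii) with $u'$ in the first $m$ coordinates and $u$ in the last $m$. Every $k$-cell of positive measure in $A^{2m}$ then contains a point satisfying (1) for some $t$. The requirement in $(C_k)$ is the same for $\varphi$ and $-\varphi$, so $(C_k)$ fails.

Suppose next that $(C_k)$ fails for $\varphi,A,\alpha,\beta$, and let $N$ be a neighborhood. For $x\in A^m$, define the distribution
$$\nu_x(E)=P(E\setminus A)+P(A)\,e_x(E).$$
For $E\subset X^k$, expansion of the product expresses $\nu_x^k(E)$ as a finite sum of terms $e_x^j\psi$, with $0\le j\le k$ and $\psi$ bounded and independent of $m$. By Lemma 1, applied to $P(\cdot\mid A)$, the set of $(x,y)\in A^{2m}$ with $\nu_x,\nu_y\in N$ has positive measure for large $m$. By (R) it contains a $k$-cell of positive measure, and hence a point satisfying (1) for some $t$. At this point
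$$d(\nu_x)+d(\nu_y)\ge\nu_y\varphi(t,\cdot)-\nu_x\varphi(t,\cdot)\ge P(A)(\beta-\alpha).$$
Thus $\Gamma\ge P(A)(\beta-\alpha)/2>0$, and (a) is proved.

For (b), let $\epsilon>0$. By Lemma 3 there is a neighborhood $N$ on which $d\le\Delta_k+\epsilon$. Then
$$d_n\le\Delta_k+\epsilon+R_n,\qquad R_n=(P_ng+Pg)\,1_{\{P_n\notin N\}}.\tag{5}$$
The variable $R_n$ is measurable, and
$$\mathcal ER_n\le\mathcal E|P_ng-Pg|+2Pg\cdot\Pr(P_n\notin N).$$
By Lemma 1 this tends to zero uniformly over the samples. For a $(k+1)$-wise independent sample, the same lemma shows that with probability one $R_n=0$ for all large $n$.

For a stationary sample, apply (5) to consecutive blocks of length $m$. The last, incomplete block is negligible, since $G(X_n)/n\to0$ with probability one. The triangle inequality and Birkhoff's theorem give, with probability one,
$$\limsup d_n\le\Delta_k+\epsilon+\bar R_m,$$
where $\bar R_m\ge0$ and $\mathcal E\bar R_m=\mathcal ER_m$. Therefore $\inf_m\bar R_m=0$ with probability one, and (b) follows.

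For (c) we must turn $k$-density into a joint distribution.²

**LEMMA 4.** *Let $D\subset X^m$ be a $k$-dense countable union of boxes, let $C$ be a box of positive measure, and let $\epsilon>0$. There is a distribution $Q_C$ on $X^m$, with $Q_C(D)>1-\epsilon$, whose marginals on sets of at most $k$ coordinates are those of $P_C=P^m(\cdot\mid C)$.*

Suppose there is none. All expectations in this proof refer to $P_C$, which is a product measure. Let $D^{(r)}$ be the union of the first $r$ boxes of $D$. Let $\mathcal A_r$ be the finite algebra on $X$ generated by the sides of these boxes and of $C$, and let $\mathcal F_r$ be its $m$-fold product. Let $V_r$ be the span of the $\mathcal F_r$-measurable functions of at most $k$ coordinates.

Consider the finite linear program of maximizing $\mathcal E(q1_{D^{(r)}})$ over $\mathcal F_r$-measurable $q\ge0$ with $\mathcal E(qv)=\mathcal Ev$ for all $v\in V_r$. It is feasible, since $q=1$ is allowed. If $q$ is feasible and $|J|\le k$, then $\mathcal E(q\mid x_J)$ belongs to $V_r$, and the constraints force it to equal one. So $q\,dP_C$ has the required marginals, and the value of the program is at most $1-\epsilon$. By linear programming duality, the set
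$$K_r=\{p\in V_r:\ p\ge1_{D^{(r)}}\text{ a.e.},\ \ \mathcal Ep\le1-\epsilon\}$$
is nonempty. It is compact in $L^1(P_C)$, being closed, bounded and finite-dimensional.

Conditional expectation given $\mathcal F_r$ maps $K_s$ into $K_r$ for $s\ge r$. A diagonal argument therefore gives a martingale $(p_r,\mathcal F_r)$ with $p_r\in K_r$. By the Hoeffding decomposition, whose terms of order greater than $k$ vanish on $V_r$,
$$p_r=\sum_{|I|\le k}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\,\mathcal E(p_r\mid x_J).\tag{6}$$
We take $\mathcal F_r$-measurable versions throughout. Since $P_C$ is a product measure, each $\mathcal E(p_r\mid x_J)$ is a non-negative martingale in $r$. It has a finite limit outside a null set depending only on $x_J$.

Remove these finitely many null sets from $C$. Remove also the points having a coordinate in a $P$-null atom of some $\mathcal A_r$. What remains is a $k$-cell $Z$ with $P_C(Z)=1$. Each point of $Z$ lies in an atom of $\mathcal F_r$ of positive measure, so (6) and $p_r\ge1_{D^{(r)}}$ hold at every point of $Z$.

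On $Z$, then, $p=\lim p_r$ is a finite sum of measurable functions of at most $k$ coordinates, and $p\ge1_D$. By Fatou's lemma, $\mathcal Ep\le1-\epsilon$. Hence $Z\cap\{p<1\}$ has positive measure and misses $D$. By (R), this contradicts the $k$-density of $D$. ∎

We turn to (c). Choose $u_1,u_2,\cdots$ as in (2), with $Pu_j\to\Delta_k$. By separability and dominated convergence, there is a countable $H_0\subset H$ such that every member of $H$ is a pointwise limit of members of $H_0$. Thus
$$D_m(u_j)=\bigcup_{h\in H_0}\{h>u_j\}^m$$
is a countable union of boxes.

Let $A_1,A_2,\cdots$ be Borel sets which separate the points of $X$ and include all the sets $\{h>u_j\}$, $h\in H_0$. The map $x\mapsto(1_{A_i}(x))_i$ identifies $X$ with a Borel subset of $Y=\{0,1\}^{\mathbb N}$, and $D_m(u_j)$ becomes the trace on $X^m$ of an open subset of $Y^m$.

Let $\mathcal K$ be the set of stationary laws on $Y^{\mathbb N}$ under which any $k$ coordinates have law $P^k$. It is nonempty, compact and metrizable in the weak topology, and its members are carried by $X^{\mathbb N}$. The sets
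$$\mathcal O_{m,j,s}=\{Q\in\mathcal K:\ Q((X_1,\cdots,X_m)\in D_m(u_j))>1-1/s\}$$
are open. The ergodic laws form a $G_\delta$ in $\mathcal K$, since they are the extreme points of the compact metrizable convex set of all stationary laws. We show that the ergodic members of each $\mathcal O_{m,j,s}$ are dense in $\mathcal K$.³

Take $Q\in\mathcal K$ and $L\ge m$. Let $C$ range over the boxes of positive measure in $X^L$ whose sides are atoms of the partition generated by $A_1,\cdots,A_L$. Under $Q$, the vector $(X_1,\cdots,X_L)$ lies in one of these boxes with probability one. Obtain $Q_C$ from Lemma 4, with $D=D_L(u_j)$ and $\epsilon=1/L$, and put
$$Q'=\sum_CQ((X_1,\cdots,X_L)\in C)\,Q_C.$$
Since $Q_C(C)=1$, the laws $Q'$ and $Q$ give the same weight to each $C$. For $|I|\le k$, the marginal of $Q'$ on $I$ is
$$\sum_{C_I}P^{I}(C_I)\,P^{I}(\cdot\mid C_I)=P^{I},$$
where $C_I$ ranges over the distinct projections of the boxes. Also $Q'(D_L(u_j))>1-1/L$.

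Place independent blocks of law $Q'$ end to end, and delete an initial segment whose length is independent of them and uniform on $\{0,\cdots,L-1\}$. The resulting law $Q_L$ is stationary. Given the length deleted, any $k$ coordinates have law $P^k$, so $Q_L\in\mathcal K$. An invariant event has the same probability under $Q_L$ as under the sequence of independent blocks, namely zero or one, so $Q_L$ is ergodic.

The first $l$ terms lie in a single block with probability at least $1-l/L$. Since $Q$ is stationary, $Q_L$ and $Q$ differ by at most $l/L$ on events determined by the $1_{A_i}(X_n)$ with $i,n\le l\le L$. Hence $Q_L\to Q$. Likewise
$$Q_L((X_1,\cdots,X_m)\in D_m(u_j))\ge(1-m/L)(1-1/L),$$
so $Q_L\in\mathcal O_{m,j,s}$ for large $L$.

By Baire's theorem, the ergodic laws belonging to all the $\mathcal O_{m,j,s}$ form a dense $G_\delta$ in $\mathcal K$. Under any one of them, with probability one, $d_n\ge P_nu_j$ for all $n$ and $j$. The ergodic theorem gives $\liminf d_n\ge\sup_jPu_j=\Delta_k$. Together with (b), this proves (c). ∎

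**2. Applications.** Theorem 1 contains the theorem of [12]. There $T$ is compact, and $f$ is equicontinuous in $t$ on each of a sequence of sets $S_i$ covering almost all of $X$. Given $A,\alpha,\beta$, choose $i$ with $P(A\cap S_i)>0$, and let $\eta=(\beta-\alpha)/3$. There are $t_1,\cdots,t_q$ such that every $f_t$ is within $\eta$ of some $f_{t_j}$ throughout $S_i$. Choose $C\subset A\cap S_i$, of positive measure, on which each $f_{t_j}$ oscillates by less than $\eta$. Then $(C_k)$ holds with $m=1$ and $B=C\times C$. The limit is continuous, as a uniform limit of continuous functions.

More generally, suppose that $f$ has finite bracketing numbers. That is, for each $\epsilon>0$ the functions $\operatorname{Re}f_t$ and $\operatorname{Im}f_t$ are covered by finitely many order intervals $[v,v']$ with $P(v'-v)<\epsilon$. We may take $|v|,|v'|\le g$. Then (3) gives $\Gamma\le2\epsilon$, so $(C_k)$ holds for every $k\ge2$.

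If $f$ is a real loss function and $\hat t_n$ minimizes $P_nf_t$ to within $o(1)$, then (b) gives
$$\limsup Pf_{\hat t_n}\le\inf_tPf_t+2\Delta_k$$
with probability one, for every stationary $k$-wise independent sample.

When infinitely many means are to be estimated at once, and the coordinates of a single observation are independent, $\Delta_k$ can be computed.

**THEOREM 2.** *Let $X=\mathbb R^{\mathbb N}$, $T=\mathbb N$, and let $f_j=\xi_j$ be the $j$th coordinate. Suppose that under $P$ the $\xi_j$ are independent with mean zero, and that $\sup_j|\xi_j|$ is integrable; discard the null set where it is infinite. Then for $k\ge2$,*
$$\Delta_k=\inf\Big\{a>0:\ \sum_jP(|\xi_j|>a)^k<\infty\Big\}.$$

Suppose the series converges at $a$. We have $\Gamma\le\lim|\mu_\lambda\xi_{t_\lambda}|$. If $t_\lambda$ is constant on a set of the ultrafilter, this limit is zero. Otherwise $t_\lambda\to\infty$. In that case, (3) applied to $\bigcup_{j\ge J}\{|\xi_j|>a\}^k$ gives, for every $J$,
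$$\lim\mu_\lambda(|\xi_{t_\lambda}|>a)^k\le\sum_{j\ge J}P(|\xi_j|>a)^k.$$
So the left side is zero, and the second part of (3) gives $\Gamma\le a$. This half does not use independence of the coordinates.

For the other half we need the following fact.⁴

(F) *If $n>k$ and $np\le\frac12$, there are $n$ indicators, $k$-wise independent and each of mean $p$, which all equal one with probability at least $p^k/2$.*

If a function $v$ on $\{0,1\}^n$ depends on at most $k$ coordinates, Möbius inversion gives
$$v(1,\cdots,1)=\sum_{|I|\le k}\sum_{S\subset I}(-1)^{|I\setminus S|}v(1_S)=\sum_{|S|\le k}c_S\,v(1_S),$$
where $c_S=(-1)^{k-s}\binom{n-s-1}{k-s}$ and $s=|S|$. Hence adding the signed measure $\frac12p^k(\delta_{(1,\cdots,1)}-\sum c_S\delta_{1_S})$ to the product law leaves its $k$-dimensional marginals unchanged. The result is non-negative, because
$$\tfrac12p^k|c_S|\le\tfrac12p^s(np)^{k-s}\le\tfrac12p^s\le p^s(1-p)^{n-s}.$$
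This proves (F).

Now suppose the series diverges at $a$. Changing all signs if necessary, we may assume $\sum p_j^k=\infty$, where $p_j=P(\xi_j>a)$. Fix $n>k$. Independently for each $j$, draw $n$ indicators of mean $p_j$, using (F) if $np_j\le\frac12$ and the product law otherwise. In either case they all equal one with probability at least $(2n)^{-n}p_j^k$.

Given the indicators, draw the $j$th coordinate of $X_i$ from the law of $\xi_j$ conditioned on $\xi_j>a$ or on $\xi_j\le a$, according as the corresponding indicator is one or zero. Make these draws independently. Then $X_1,\cdots,X_n$, followed by independent observations, form a $k$-wise independent sample. By the Borel–Cantelli lemma, $d_n\ge a$ with probability one. Since $n$ is arbitrary, the uniformity in Theorem 1(b) gives $\Delta_k\ge a$. ∎

For example, let $\xi_j$ be normal with variance $1/(2\log(j+1))$. The supremum is integrable, and $P(|\xi_j|>a)=j^{-a^2+o(1)}$, so
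$$\Delta_k=k^{-1/2}.$$
For an independent sample, (b) applies with every $k$, and the sample means are uniformly consistent. Thus Talagrand's condition holds. Yet for every $k$ there is a stationary ergodic $k$-wise independent sample whose largest error tends to $k^{-1/2}$.

The estimation of small probabilities shows that the conditions $(C_k)$ are all distinct. It also shows that stationarity cannot simply be omitted from (b).

**THEOREM 3.** *Let $X=\{0,1\}^{\mathbb N}$ and $f(j,x)=x_j$, and let the coordinates be independent under $P$, with means $p_j\in(0,1)$ tending to zero. Let $k\ge2$. Then $d_n\to0$ with probability one*

(i) *for every stationary $k$-wise independent sample if and only if $\sum p_j^k<\infty$;*

(ii) *for every $k$-wise independent sample if and only if $\sum p_j^k\log(1/p_j)<\infty$.*

By Theorem 2, applied to $x_j-p_j$, the number $\Delta_k$ is zero or one according as $\sum p_j^k$ converges or diverges. Theorem 1 then gives (i).

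Suppose the series in (ii) converges. Let $S_{jn}$ be the sum of the $j$th coordinates of $X_1,\cdots,X_n$, and let $\epsilon>0$. For $p_j<\epsilon/2$ and $n\ge2k/\epsilon$, Markov's inequality for the $k$th factorial moment and Chebyshev's inequality give
$$\Pr(S_{jn}\ge\epsilon n)\le\min\{(2p_j/\epsilon)^k,\ 4p_j/(\epsilon^2n)\}.$$
The sum of the right side over $n=2^l$ is $O(p_j^k(1+\log(1/p_j)))$, which is summable in $j$. Since $S_{jn}$ increases with $n$, the Borel–Cantelli lemma shows that with probability one, for all large $n$, $S_{jn}\le2\epsilon n$ for all these $j$. Etemadi's theorem covers the finitely many others. Hence $\limsup d_n\le2\epsilon$.

Suppose the series in (ii) diverges. By (i), we may assume $\sum p_j^k<\infty$. For each pair $(j,l)$ with $k<2^l\le1/(2p_j)$, use (F) to draw the $j$th coordinates of the $X_i$ with $2^l<i\le2^{l+1}$. Draw these groups, and all remaining coordinates, independently. This gives a $k$-wise independent sample.

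Let $F_{jl}$ be the event that the group $(j,l)$ consists of ones. These events are independent, and $p_j^k/2\le\Pr(F_{jl})\le p_j^k$. Each $j$ is paired with $\log_2(1/p_j)+O(1)$ values of $l$. So with probability one infinitely many $F_{jl}$ occur, while only finitely many occur for each fixed $l$. On $F_{jl}$ we have $d_{2^{l+1}}\ge\frac12-2^{-l-1}$. Hence $\limsup d_n\ge\frac12$ with probability one. ∎

Taking $p_j=(j+1)^{-1/k}$, we see that $(C_{k+1})$ is strictly weaker than $(C_k)$. Taking $p_j=1/(j+1)$, we obtain a function which satisfies $(C_2)$ but does not have finite bracketing numbers, and so is not covered by [3] or [12]. Indeed, in any finite cover by intervals $[v,v']$, one interval contains a set of coordinates with $\sum p_j=\infty$. For that interval $v\le0$ and $v'\ge1$ almost everywhere.

Theorem 3(ii) concerns one family only. For samples which are $k$-wise independent but neither stationary nor $(k+1)$-wise independent, we have obtained a general criterion for convergence in mean, but not for convergence with probability one.

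---

¹ The connection between bracketing and uniformity under setwise convergence on $X$ itself is due to Stute and Topsøe; see [14] and [8]. Extracting an irregular set by a weak limit follows Talagrand [13] and van Handel [8], who builds on work of Bourgain, Fremlin and Talagrand. Our cells are the cylinder intersections of hypergraph theory; see [5].

² The duality between $k$-wise independent distributions and majorizing polynomials of degree $k$ is known from work of Bazzi and from [2]. Duality and the existence of dual solutions on Polish spaces are studied in [7].

³ The use of randomly shifted independent blocks in a category argument goes back to Parthasarathy [10].

⁴ The largest probability that $k$-wise independent indicators all equal one is studied in [2] and [11]; we need only a crude bound. For independent samples, series of the form $\sum p_j^k$ appear in Dudley's treatment of sequences of sets [4].
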